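# Independent increments imply efficiency in group sequential tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard group sequential boundaries require sequentially computed statistics with independent increments, and it has been known since 1997 that efficient statistics have this property. We prove a converse. Consider an asymptotically linear statistic obtained by applying the same rule to the censored records available at each analysis. It has independent increments under every pattern of staggered entry and independent loss to follow-up if and only if it is the efficient score statistic of a semiparametric model that does not depend on the pattern and has a nested form, which we identify. The information scale may be arbitrary, and no continuity in the follow-up distribution is assumed. If the property persists when loss to follow-up depends on observed data, the model is an ordinary model for the full data. In particular, a nonparametric estimator that ignores no record has independent increments in all such trials if and only if it attains the efficiency bound. We also determine how far any other statistic can be improved by linear combination. Combining its values on artificially re-censored data approaches an efficiency bound that nontrivial combinations of actual interim analyses, under mild conditions, never reach. As examples, we classify the weighted logrank and win statistics that have independent increments.

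## 1 Introduction

A clinical trial that is monitored for early stopping needs the joint distribution of its test statistic across the interim analyses. When the suitably scaled statistic has independent increments, this distribution is that of Brownian motion, and stopping boundaries follow from standard error-spending methods [1]. Deciding which statistics have the property has therefore been a central concern of group sequential theory; Kim and Tsiatis [2] review this work.

The first answers were obtained case by case. Tsiatis [3] established the property for weighted logrank statistics whose limiting weights do not change with calendar time, whereas Slud and Wei [4] showed that it fails for Gehan's Wilcoxon statistic. Lee et al. [5] obtained it for estimating equations with a correctly specified covariance. Scharfstein et al. [6] and Jennison and Turnbull [7] then found a general sufficient condition, namely efficiency. Outside this condition, the literature still proceeds one statistic at a time. Win statistics, for example, have independent increments when each outcome is final once observed [8], while under continuing follow-up Mao and Kim [9] estimate the entire covariance matrix.

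Van Lancker et al. [10] and Tsiatis and Davidian [11] repair a statistic that lacks the property by combining it linearly with its values at earlier analyses. Tsiatis and Davidian characterize the combinations with independent increments. They show that the combination with the largest noncentrality parameter is among them, and that it leaves an efficient statistic unchanged. Their work raises two questions. Can an inefficient statistic have independent increments in all trials without referring to earlier analyses? And does their construction recover all the efficiency that was lost?

In this article, we answer both questions in the negative. The main result, which to our knowledge is the first converse to the theorems of [6, 7], reconstructs from a statistic with independent increments a model in which it is efficient. The classical link between covariance and efficiency is that an estimator is efficient when it is uncorrelated with its difference from *every* competing estimator; see Hausman [12] and Chen and Santos [13]. Independent increments compares a statistic only with its own past, on an unspecified scale and with no model given. We show that these comparisons suffice. Section 2 presents the framework and the converse theorems. Section 3 treats linear combinations and estimators, and Section 4 gives two examples.

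## 2 Statistical framework and main results

### 2.1 Trials, statistics and models

Let $W$ be the data on a subject followed for the maximum time $L$. Let $\mathcal F_u$, $0\le u\le L$, be the increasing $\sigma$-fields generated by the part of $W$ available $u$ time units after entry. Fix a null distribution $P$ for $W$, with $L^2(P)$ separable, and write $\langle x,y\rangle=\mathbb E(xy)$. Let $L^2_0(\mathcal F_u)$ denote the $\mathcal F_u$-measurable elements of $L^2(P)$ with mean zero.

A *trial* consists of analysis times $t_1<\dots<t_K$ and $n$ independent copies of $(E,D,W)$. The entry time $E>0$ has a density. The time $D\le L$ to loss to follow-up has a bounded hazard $k$ on $[0,L)$, and $D=L$ means that the subject is not lost. Until Section 2.3, $E$, $D$ and $W$ are independent.

At analysis $j$, a subject is enrolled with probability $p_j=\Pr(E\le t_j)$ and then has follow-up $C_j=\min(t_j-E,D)$. The subject's *record* is $C_j$ together with the data through $C_j$. Let $G_j$ be the distribution of $C_j$ given enrollment.

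For a distribution $G$ on $(0,L]$, write $\bar G(u)=G[u,L]$. Let $\mathcal G_0$ be the set of $G$ whose hazard $\gamma$ on $[0,L)$ is bounded away from zero and infinity. Equivalently, $G$ has an atom at $L$ and a density on $[0,L)$ bounded away from zero and infinity. Fix any nonempty $\mathcal G\subseteq\mathcal G_0$. A *$\mathcal G$-trial* is one in which every $G_j\in\mathcal G$.

We consider a standardized statistic $X$ that is a function of the current records and is asymptotically linear. Precisely, for each $G\in\mathcal G$ there is a measurable influence function $c\mapsto\varphi_G(c)\in L^2_0(\mathcal F_c)$, with $\int\|\varphi_G\|^2dG=1$, that has the following property. If each of $n$ subjects is, independently of the others and of $W$, included with probability $p>0$ and followed for a time $C\sim G$, then

$$X=(np)^{-1/2}\sum_{i\text{ included}}\varphi_G(C_i;W_i)+o_P(1).\tag{1}$$

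The dependence of $\varphi_G$ on $G$ is arbitrary. In a $\mathcal G$-trial, the successive values $X_1,\dots,X_K$ are asymptotically normal with correlations

$$\rho_{jl}=(p_jp_l)^{-1/2}\,\mathbb E\{I(E\le t_j)\,\varphi_{G_j}(C_j;W)\,\varphi_{G_l}(C_l;W)\},\qquad j\le l.\tag{2}$$

The statistic has *independent increments* in a trial if $\rho_{jl}=(I_j/I_l)^{1/2}$ for some positive numbers $I_1,\dots,I_K$. These numbers may depend on every feature of the trial.

For a single $G$, any influence function is the score of some model for the records. A meaningful converse must produce one model that serves for all $G$ and that links records of different lengths. A *nested model* is specified by

- closed subspaces $\mathcal H_c\subseteq L^2_0(\mathcal F_c)$, increasing in $c$, with orthogonal projections $\Pi_c$;
- a closed subspace $\Lambda\subset\mathcal H_L$ and an element $s\in\mathcal H_L\setminus\Lambda$.

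In this model, a record of length $c$ has density relative to $P$ proportional to

$$1+\tanh\{\Pi_c(\theta s+\lambda)+\xi(c)\}.$$

The parameter of interest is $\theta$. The nuisance parameters are $\lambda\in\Lambda$ and a square integrable function $\xi$ with $\xi(c)\in L^2_0(\mathcal F_c)$ orthogonal to $\mathcal H_c$. This is the usual device for producing prescribed scores [14, Chapter 25]. At $P$, the score for $\theta$ is $\Pi_cs$ and the nuisance scores are $\Pi_c\lambda+\xi(c)$.

When $\mathcal H_c=L^2_0(\mathcal F_c)$, we have $\Pi_c=\mathbb E(\cdot\mid\mathcal F_c)$. The scores are then those obtained by censoring a model for $W$ with score $s$ and nuisance tangent space $\Lambda$. We call this a *full-data model*; it is the setting of [6]. Smaller spaces $\mathcal H_c$ treat subjects with different follow-up as comparable only in the means of certain features, as generalized least squares does for repeated measurements.

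The scores $\xi$ are orthogonal to the others. The efficient score is therefore $\Pi_cx_G$, where $x_G$ attains the information

$$\mathcal I(G)=\min_{x\in s+\Lambda}\int\|\Pi_cx\|^2dG(c).$$

The integral lies between $G\{L\}\|x\|^2$ and $\|x\|^2$, so the minimizer exists and is unique, and $\mathcal I(G)>0$. It is characterized by

$$x_G\in s+\Lambda,\qquad\int\langle\Pi_cx_G,\lambda\rangle\,dG(c)=0\quad\text{for all }\lambda\in\Lambda.\tag{3}$$

### 2.2 The converse theorem

Every statistic determines candidates for these spaces. Let $\mathcal H^\varphi_c$ be the closed span of the integrals $\int_J\varphi_G(a)\,da$ over $G\in\mathcal G$ and intervals $J\subseteq[0,c]$. For $c=L$, include the elements $\varphi_G(L)$ as well. Put

$$\psi_G=\int\varphi_G\,dG,\qquad\Lambda^\varphi=\{\lambda\in\mathcal H^\varphi_L:\langle\psi_G,\lambda\rangle=0\text{ for all }G\in\mathcal G\}.$$

By Le Cam's third lemma [14], the statistic (1) has asymptotic mean $p^{1/2}\langle\psi_G,y\rangle$ under an $n^{-1/2}$ departure from $P$ with score $y$. Thus $\mathcal H_c^\varphi$ consists of the features that the statistic uses, and $\Lambda^\varphi$ of the directions that it treats as null. The following lemma is proved in the Appendix.

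**Lemma 1.** *(i) For each $G\in\mathcal G$, $\varphi_G(c)\in\mathcal H_c^\varphi$ for $G$-almost every $c$.*

*(ii) Let $v:[0,L)\to L^2(P)$ be square integrable. Suppose that, for each $G\in\mathcal G$, $\langle\varphi_G(a),v(c)\rangle=0$ for almost every $(a,c)$ with $a<c$. Then $v(c)\perp\mathcal H^\varphi_c$ for almost every $c$.*

**Theorem 1.** *The statistic has independent increments in every $\mathcal G$-trial if and only if there is a nested model such that*

$$\varphi_G(c)=\mathcal I(G)^{-1/2}\,\Pi_cx_G\quad\text{for every }G\in\mathcal G\text{ and }G\text{-almost every }c.\tag{4}$$

*In that case, one may take $\mathcal H_c=\mathcal H_c^\varphi$, $\Lambda=\Lambda^\varphi$ and $I_j=p_j\mathcal I(G_j)$.*

*Proof.* Sufficiency is a projection argument like that of [6]. Assume (4) and let $j\le l$. Because $C_j\le C_l$ and $x_{G_l}-x_{G_j}\in\Lambda$, equation (3) gives

$$\mathbb E\{I(E\le t_j)\langle\Pi_{C_j}x_{G_j},\Pi_{C_l}x_{G_l}\rangle\}=p_j\int\langle\Pi_cx_{G_j},x_{G_l}\rangle\,dG_j(c)=p_j\mathcal I(G_j).\tag{5}$$

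Substitution in (2) yields independent increments with the stated $I_j$.

Conversely, assume independent increments in every $\mathcal G$-trial.

*Step 1: trials with three analyses.* Let $G_1,G_2,G_3\in\mathcal G$ have hazards $\gamma_1,\gamma_2,\gamma_3$, and let the loss hazard satisfy $0\le k\le\min_j\gamma_j$. Take $t_j=2jL$, and define the distribution function of $E$ by

$$F_E(t_j-u)=p_j\exp\Big\{-\int_0^u(\gamma_j-k)\Big\},\qquad0\le u\le L.$$

Here $p_3=1$ and $p_{j-1}=F_E(t_j-L)/2$ for $j=3,2$. Set $F_E(0)=0$ and interpolate linearly on the remaining intervals.

Given enrollment at $t_j$, the time $\min(t_j-E,L)$ has hazard $\gamma_j-k$, so $C_j\sim G_j$. Such a subject has follow-up $D$ at every later analysis. Hence, for $j<l$,

$$\rho_{jl}=(p_j/p_l)^{1/2}R_k(G_j,G_l),\qquad R_k(G,G')=\mathbb E\langle\varphi_G(A\wedge D),\varphi_{G'}(D)\rangle.$$

In this formula $\gamma$ is the hazard of $G$, and $A\le L$ is independent of $D$ with hazard $\gamma-k$ on $[0,L)$.

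Independent increments implies that the correlations are positive and that $\rho_{13}=\rho_{12}\rho_{23}$. Thus

$$R_k(G_1,G_3)=R_k(G_1,G_2)R_k(G_2,G_3),\qquad R_k>0.\tag{6}$$

The triple $(G,G,G)$ gives $R_k(G,G)=1$. The triple $(G,G',G)$ then gives

$$R_k(G,G')R_k(G',G)=1.\tag{7}$$

*Step 2: $R_k$ does not depend on $k$.* Fix $G,G'\in\mathcal G$ and put

$$r(d)=\varphi_{G'}(L)-\varphi_{G'}(d),\qquad q(a,d)=\langle\varphi_G(a),r(d)\rangle.$$

Since $A\wedge D\sim G$, we have $R_k(G,G')=\langle\psi_G,\varphi_{G'}(L)\rangle-Q(k)$, where $Q(k)=\mathbb E\{q(A\wedge D,D)\}$. Separating the cases $A>D$ and $A<D$ gives

$$Q(k)=\int_0^Lk(d)\Big[\bar G(d)q(d,d)+\int_0^d\{\gamma(a)-k(a)\}\bar G(a)e^{-\int_a^dk}q(a,d)\,da\Big]\,\mathrm dd.\tag{8}$$

These integrals converge absolutely, because $|q(a,d)|\le\|\varphi_G(a)\|\,\|r(d)\|$ and both factors are square integrable. So (8) defines $Q(k)$ for every bounded complex-valued $k$.

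Fix any bounded $k\ge0$, and define

$$h(z)=\langle\psi_G,\varphi_{G'}(L)\rangle-Q(zk),\qquad z\in\mathbb C.$$

By (8), $h$ is entire and real on the real axis. For some constant $M$, it satisfies $|h(z)|\le M(1+|z|^2)e^{M|z|}$ for all $z$, and $|h(z)|\le M(1+z^2)$ for real $z\ge0$. The same holds for the function $\tilde h$ obtained by interchanging $G$ and $G'$.

For small $z\ge0$, the hazard $zk$ is permitted in Step 1, so (7) gives $h(z)\tilde h(z)=1$. By the identity theorem, this holds on all of $\mathbb C$. Hadamard's factorization theorem says that an entire function of exponential type without zeros has the form $h(0)e^{\beta z}$. Here $\beta$ is real and $\tilde h(z)=\tilde h(0)e^{-\beta z}$. Both functions grow at most polynomially as $z\to+\infty$, so $\beta=0$. Hence $Q(zk)=0$ for all $z$.

*Step 3: partial records contribute projections.* The coefficient of $z^2$ in $Q(zk)$ is

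$$-\iint_{u<d}k(u)k(d)N(u,d)\,du\,\mathrm dd,\qquad N(u,d)=\bar G(u)q(u,d)+\int_0^u\gamma(a)\bar G(a)q(a,d)\,da.$$

It vanishes for every bounded $k\ge0$. Let $J_1$ be an interval to the left of an interval $J_2$. Taking $k$ to be the indicators of $J_1\cup J_2$, $J_1$ and $J_2$, and subtracting, gives $\iint_{J_1\times J_2}N=0$. Therefore $N=0$ almost everywhere on $u<d$.

For almost every $d$, the absolutely continuous function $\zeta(u)=\int_0^u\gamma(a)\bar G(a)q(a,d)\,da$ thus satisfies $\zeta'=-\gamma\zeta$ on $(0,d)$, with $\zeta(0)=0$. It follows that $\zeta=0$, and so $q(a,d)=0$ for almost every $a<d$.

This holds for every $G$, so Lemma 1(ii) gives $r(d)\perp\mathcal H_d^\varphi$ for almost every $d$. By Lemma 1(i), with $\mathcal H_c=\mathcal H_c^\varphi$,

$$\varphi_{G'}(c)=\Pi_c\varphi_{G'}(L)\quad\text{for every }G'\in\mathcal G\text{ and }G'\text{-almost every }c.\tag{9}$$

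*Step 4: the model.* This step uses only (6) with $k=0$, and it applies to any increasing spaces $\mathcal H_c$ for which (9) holds. Let $\Lambda$ consist of the elements of $\mathcal H_L$ orthogonal to every $\psi_G$. Fix $G_*\in\mathcal G$ and define

$$\sigma(G)=R_0(G,G_*),\qquad x_G=\sigma(G)\varphi_G(L),\qquad s=x_{G_*}.$$

Because $R_0(G,G')=\langle\psi_G,\varphi_{G'}(L)\rangle$, equation (6) gives $\langle\psi_G,x_{G'}\rangle=\sigma(G)>0$ for all $G,G'$. Thus $s\notin\Lambda$, and $x_{G'}-s\in\Lambda$ for every $G'$. By (9),

$$\int\Pi_cx_G\,dG(c)=\sigma(G)\psi_G,$$

which is orthogonal to $\Lambda$. Hence $x_G$ satisfies (3), $\mathcal I(G)=\sigma(G)^2$, and (4) holds. ∎

The proof needs only arbitrarily small rates of loss, but some loss must be allowed. To see this, fix a mean-zero $y$ with $\mathbb E(y\mid\mathcal F_c)\ne0$ for some $c<L$, and consider the influence functions

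$$\varphi_G(c)\propto\mathbb E(y\mid\mathcal F_c)\,I\{c=L\text{ or }\gamma(c)>1\},\qquad G\in\mathcal G_0.$$

Without loss, $\gamma_j(t_j-E)=F_E'(E)/F_E(E)$ whenever $t_j-E<L$, and this does not depend on $j$. Each subject's unnormalized contributions therefore form a martingale across analyses, which gives independent increments. Yet $\|\varphi_G(c)\|$ is not always monotone in $c$, as (4) would require.

### 2.3 Loss to follow-up at random

We now determine when the model can be taken to be a full-data model. Keep $E$ independent of $W$, but let $D$ have a bounded, jointly measurable conditional hazard $k(u,E,W)$ that depends on $W$ only through $\mathcal F_u$.

Call such a trial an *extended $\mathcal G$-trial* if, at each analysis and given enrollment, $C_j$ is still independent of $W$ with distribution in $\mathcal G$. Equations (1) and (2) remain valid. Restricting attention to these trials strengthens the converse, because nothing is assumed about the behavior of the statistic under dependent censoring.

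A statistic may ignore some records altogether, as a complete-case analysis does. For $c<L$, let $\Omega_c\in\mathcal F_c$ be the smallest event, up to null sets, outside which every element of $\mathcal H_c^\varphi$ vanishes. Put

$$\mathcal F_c^*=\sigma\{B\cap\Omega_c:B\in\mathcal F_c\},\qquad\mathcal F_L^*=\mathcal F_L.$$

These increasing $\sigma$-fields describe the data after the ignored records are withheld. The statistic *ignores no record* if $P(\Omega_c)=1$ for all $0<c<L$, in which case $\mathcal F_c^*=\mathcal F_c$.

**Theorem 2.** *(i) If the statistic has independent increments in every extended $\mathcal G$-trial, then (4) holds with $\mathcal H_c=L^2_0(\mathcal F_c^*)$.*

*(ii) If (4) holds in a full-data model, the statistic has independent increments in every extended $\mathcal G$-trial.*

*Thus a statistic that ignores no record has independent increments in all these trials if and only if it is the efficient score statistic of a full-data model.*

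*Proof.* For (i), start from the trial of Step 1 with distributions $(G,G,G')$ and a constant $k>0$ smaller than the infima of their hazards. Fix $v\in(0,L)$, an event $B\in\mathcal F_v$, and intervals $J_1\subset(0,v)$ and $J_2\subset(v,L)$. The entry cohorts

$$\{t_2-E\in J_1\}\quad\text{and}\quad\{t_2<E<t_3-L\}$$

have positive probabilities $m_1$ and $m_2$. In the first cohort, add $\epsilon I_BI(d\in J_2)/m_1$ to the conditional density of $D$. In the second, subtract $\epsilon I_BI(d\in J_2)/m_2$. In each case, adjust the atom at $L$ to keep the total mass equal to one. For small $\epsilon>0$, the resulting hazards are nonnegative, bounded and adapted.

Neither cohort is enrolled at $t_1$. At $t_2$ only the first is enrolled, and its follow-up is less than $v$, so the change has no effect. At $t_3$ both cohorts have follow-up $D$, and the changes cancel. This is therefore an extended $\mathcal G$-trial with the original values of $\rho_{12}$ and $\rho_{13}$.

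Independent increments forces $\rho_{23}=\rho_{13}/\rho_{12}$ to be unchanged as well. By (2), with $r$ as in Step 2, this means

$$\int_{J_1}\int_{J_2}F_E'(t_2-a)\,\mathbb E\{I_B\,\varphi_G(a)\,r(d)\}\,\mathrm dd\,da=0.$$

The entry density here is positive, so the expectation vanishes for almost every $a<v<d$. Let $v$ range over the rationals and $B$ over a countable dense family in $\mathcal F_v$. Then, for almost every $a<d$,

$$\varphi_G(a)\,\mathbb E\{r(d)\mid\mathcal F_v\}=0\quad\text{for all rational }v\in(a,d).$$

By separability, $\mathcal F_{d-}=\mathcal F_d$ up to null sets for all but countably many $d$. Letting $v\uparrow d$ gives $\varphi_G(a)e(d)=0$, where $e(d)=\mathbb E\{r(d)\mid\mathcal F_d\}$.

Apply Lemma 1(ii) to $I_Be(d)$, with $B$ in a countable dense family in $\mathcal F_L$. For almost every $d$, we obtain $y\,e(d)=0$ for all $y\in\mathcal H_d^\varphi$, so $e(d)=0$ on $\Omega_d$. Since $\varphi_{G'}(d)$ vanishes outside $\Omega_d$,

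$$\varphi_{G'}(d)=I_{\Omega_d}\,\mathbb E\{\varphi_{G'}(L)\mid\mathcal F_d\}=\mathbb E\{\varphi_{G'}(L)\mid\mathcal F_d^*\}.$$

The last equality uses the fact that $\varphi_{G'}(d)$ and $\varphi_{G'}(L)$ both have mean zero. This is (9) for $\mathcal H_c=L^2_0(\mathcal F_c^*)$, and Step 4 proves (i).

Part (ii) is essentially the result of [6]. Given $E$, the time $C_j$ is a function of $C_l$. The conditional density or mass of $C_l$ at $c$, given $(E,W)$, depends on $W$ only through $\mathcal F_c$. Thus $\mathbb E(x_{G_l}\mid\mathcal F_c)$, evaluated at $c=C_l$, may be replaced by $x_{G_l}$ in (2). The second equality in (5) completes the proof. ∎

## 3 Implementation

### 3.1 The best possible linear combination

Now let the statistic be arbitrary. Consider an analysis with follow-up $C\sim G\in\mathcal G$, counting only enrolled subjects, so that $p=1$. Fix a target local alternative whose score $s_A$ is not orthogonal to every $\psi_{G'}$. Then

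$$\mathcal H_c=\mathcal H^\varphi_c,\qquad\Lambda=\Lambda^\varphi,\qquad s=\Pi_Ls_A\tag{10}$$

is a nested model. By Theorem 1, its efficient score statistic has independent increments in every $\mathcal G$-trial. We show that this statistic can be approximated using only the original one.

A *re-censoring* either removes each subject or assigns a follow-up $C^*\le C$, in such a way that the retained subjects have a follow-up distribution in $\mathcal G$. For any finite collection of re-censorings, the follow-up times and removal indicators are independent and identically distributed across subjects and independent of $W$.

The earlier analyses of a $\mathcal G$-trial are re-censorings, so linear combinations of re-censored statistics include those of [10, 11]. Every such combination has asymptotic mean zero under each local departure that is orthogonal to all $\psi_{G'}$. In this sense it needs no assumptions beyond those of the original test.

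**Theorem 3.** *(i) Over all finite linear combinations of the statistic computed on re-censored data, the supremum of the noncentrality parameter is $\mathcal I(G)^{1/2}$, where $\mathcal I$ is the information in model (10). Along any maximizing sequence, the asymptotic correlation with the efficient score statistic tends to one.*

*(ii) Consider a $\mathcal G$-trial with $p_1<\dots<p_K=1$, $G_K=G$ and $k>0$ near zero. Suppose that no $\varphi_{G_j}$ vanishes almost everywhere near zero. Then $\sum_ja_jX_j$ can attain this supremum only if $a_1=\dots=a_{K-1}=0$.*

*Proof.* Let $Y$ be the influence function of a combination with coefficients $a_m$, retention probabilities $p_m^*$ and follow-up distributions $G_m^*$. Put $U=\Pi_Cx_G$. By Lemma 1(i), given the follow-up times, $Y$ lies in $\mathcal H_C$. Hence

$$\mathbb E(YU)=\mathbb E(Yx_G)=\sum_ma_m(p_m^*)^{1/2}\langle\psi_{G_m^*},s_A\rangle.$$

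The right side is the asymptotic mean of the combination. Its noncentrality parameter is therefore $\mathcal I(G)^{1/2}\operatorname{corr}(Y,U)$.

Let $\mathcal S$ be the closed span in $L^2(G\times P)$ of the functions $\mathbb E(Y\mid C,W)$. Averaging many conditionally independent repetitions of the re-censorings, given $C$, approximates such a function in mean square. It thus suffices to show that $U\in\mathcal S$.

Let $v$ be the residual of $U$ after projection on $\mathcal S$. Then $v(c)\in\mathcal H_c$ for $G$-almost every $c$. Take $G^*\in\mathcal G$ and a measurable function $0\le\beta(a,c)\le1/L$ supported on $a<c<L$. For small $\epsilon>0$, the measure

$$\epsilon\,G^*(da)\Big[\beta(a,c)\,dc+\Big\{1-\int\beta(a,u)\,du\Big\}\delta_L(dc)\Big]$$

has $c$-marginal at most $G$. It is therefore the law of $(C^*,C)$, restricted to the event of retention, for some re-censoring. Since $v\perp\mathcal S$,

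$$\langle\psi_{G^*},v(L)\rangle=\iint\beta(a,c)\langle\varphi_{G^*}(a),v(L)-v(c)\rangle\,dc\,G^*(da).$$

Taking $\beta=0$ shows that $v(L)\in\Lambda$. Varying $\beta$ and applying Lemma 1(ii) then gives $v(c)=\Pi_cv(L)$. By (3), $v$ is orthogonal to $U$, so $v=0$. This proves (i).

For (ii), attainment implies that $Y$ is a multiple of $U$. Put $t_0=0$. Choose $\delta\in(0,L)$ so that $k>0$ on $(0,\delta)$ and each event $\{t_{j-1}<E<t_j-\delta\}$ has positive probability. On this event, when $D=d<\delta$,

$$Y=\sum_{l\ge j}a_lp_l^{-1/2}\varphi_{G_l}(d),\qquad U=\Pi_dx_G.$$

Subtracting the identities for $j$ and $j+1$ gives $a_j\varphi_{G_j}(d)=0$ for almost every $d<\delta$. Hence $a_j=0$ for $j<K$. ∎

Part (i) is in the spirit of Chamberlain's approximation of an efficiency bound by increasingly many moment conditions [15]. Under the conditions of (ii), whenever the construction of [11] uses an earlier analysis at all, some finite combination of re-censored statistics has a strictly larger noncentrality parameter.

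### 3.2 Considerations for estimators

Let $\hat\theta$ be a regular estimator in a full-data model with score $s_\theta$ and nuisance tangent space $\Lambda_\theta$. Write its influence function as $V_G^{1/2}\varphi_G$. For estimators, independent increments customarily means that, asymptotically,

$$\operatorname{cov}(\hat\theta_j,\hat\theta_l)=\operatorname{var}(\hat\theta_l),\qquad j\le l.\tag{11}$$

**Corollary 1.** *Suppose that $\hat\theta$ ignores no record. Then (11) holds in every extended $\mathcal G$-trial if and only if $\hat\theta$ is efficient, for all $G\in\mathcal G$, in a full-data model with score $s_\theta$ and nuisance tangent space containing $\Lambda_\theta$. If the original model is nonparametric, this is equivalent to efficiency in the original model.*

*Proof.* Regularity gives $\psi_G\perp\Lambda_\theta$ and $\langle\psi_G,s_\theta\rangle=V_G^{-1/2}$. Let $\Lambda\supseteq\Lambda_\theta$ be the orthogonal complement of all $\psi_G$ in $L_0^2(\mathcal F_L)$.

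Condition (11) is independent increments with $I_j=p_j/V_{G_j}$. It therefore gives $R_0(G,G')=(V_{G'}/V_G)^{1/2}$, and so $x_{G'}=V_{G'}^{-1/2}\varphi_{G'}(L)$ lies in $s_\theta+\Lambda$. By Theorem 2(i), $\mathbb E(x_G\mid\mathcal F_c)=V_G^{-1/2}\varphi_G(c)$. Hence (3) holds with $\mathcal I(G)=1/V_G$, which is efficiency.

The reverse implication follows from Theorem 2(ii), with $I_j=p_j\mathcal I(G_j)$. In a nonparametric model $\Lambda_\theta$ has codimension one. Since $s_\theta\notin\Lambda$, we then have $\Lambda=\Lambda_\theta$. ∎

## 4 Examples

### 4.1 Preliminaries

Take $\mathcal G=\mathcal G_0$. Let $Z\in\{0,1\}$ denote treatment, with $\pi=\Pr(Z=1)$, and suppose that $Z$ is independent of the outcomes under $P$.

Both examples involve influence functions that are positive multiples of functions $g_G$ satisfying

$$\langle g_G(a),g_{G'}(c)\rangle=\int_{[0,a\wedge c]}(\bar G\,\bar G')^\kappa\,dm,\tag{12}$$

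for a real number $\kappa$ and a nonzero finite measure $m$ on $[0,L]$.

**Lemma 2.** *If (12) holds and the statistic has independent increments in every $\mathcal G_0$-trial, then $\kappa\in\{0,-1\}$ or $m$ is a point mass.*

*Proof.* Unless $m$ is a point mass, $\ell(x)=\log\int e^{-xu}\,dm(u)$ is strictly convex. Apply (7) with $k=0$ to distributions with constant hazards $\alpha\ne\alpha'$. This gives

$$\ell\{(1+\kappa)\alpha+\kappa\alpha'\}+\ell\{\kappa\alpha+(1+\kappa)\alpha'\}=\ell\{(1+2\kappa)\alpha\}+\ell\{(1+2\kappa)\alpha'\}.$$

The two pairs of arguments have the same midpoint. Their separations are $|\alpha-\alpha'|$ and $|1+2\kappa|\,|\alpha-\alpha'|$. Strict convexity forces $|1+2\kappa|=1$. ∎

### 4.2 Monitoring based on weighted logrank tests

Let $T$ be a continuous event time with counting process martingale $M_T$, and put $\nu(du)=\pi(1-\pi)\Pr(T\in du)$ on $[0,L]$. A weighted logrank statistic with limiting weight $w_G\in L^2(\nu)$ has

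$$\varphi_G(c)\propto(Z-\pi)\int_0^cw_G\,dM_T.$$

**Corollary 2.** *The statistic has independent increments in every $\mathcal G_0$-trial if and only if there are a closed subspace $\mathcal N\subset L^2(\nu)$ and a function $h\in L^2(\nu)\setminus\mathcal N$ such that each $w_G$ is a positive multiple of the residual of $h$ after projection on $\mathcal N$ in $L^2(\bar G\,d\nu)$. The equivalence also holds if only trials without loss to follow-up are considered.*

*Proof.* The map $w\mapsto(Z-\pi)\int_0^Lw\,dM_T$ is an isometry on $L^2(\nu)$. Let $\mathcal H_c$ be the image of the functions supported on $[0,c]$. Then (9) holds automatically, and (3) is the stated projection condition. Necessity follows from Step 4, which uses only $k=0$. Sufficiency follows from Theorem 1. ∎

These are the efficient score statistics for $\theta$, at $P$, in Cox models with log hazard ratio $\theta h(u)+\eta(u)$, $\eta\in\mathcal N$.

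Among weights of the form $w_G=b\,\bar G^\kappa$, Lemma 2 leaves only two exponents, and both occur. The case $\kappa=0$ corresponds to $\mathcal N=\{0\}$ and gives the statistics of [3]. The case $\kappa=-1$ corresponds to $\mathcal N=\{\eta:\int b\eta\,d\nu=0\}$ and includes differences in restricted mean survival time at a fixed horizon [16]. Gehan's statistic ($\kappa=1$) and the Tarone–Ware statistic ($\kappa=1/2$) [17] fail on every information scale.

### 4.3 Monitoring using win statistics

A win statistic [18] compares each treated subject with each control over their shared follow-up. Let $\omega_u(O,O')$ be a bounded, jointly measurable, antisymmetric score comparing two outcome histories through time $u$. With $O'$ an independent copy of $O$, put

$$y_u=(Z-\pi)\,\mathbb E\{\omega_u(O,O')\mid O\}.$$

The Hájek projection of the average score shows that $\varphi_G$ is proportional to

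$$g_G(c)=\int y_{c\wedge u}\,dG(u),$$

which we assume is not identically zero.

**Corollary 3.** *A win statistic has independent increments in every $\mathcal G_0$-trial if and only if there is $u_0\in[0,L]$ such that $y_u=0$ for almost every $u<u_0$ and $y_u=y_L$ for almost every $u>u_0$.*

*Proof.* For sufficiency, let $\mathcal H_c$ be the span of $y_L$ when $c>u_0$ or $c=L$, and $\{0\}$ otherwise. Then (4) holds with $s=y_L$ and $\Lambda=\{0\}$.

For necessity, let $G$ have constant hazard one and write $g=g_G$. The relation $g(c)=e^{-c}y_c+\int_0^ce^{-u}y_u\,du$ inverts to

$$y_c=e^cg(c)-\int_0^ce^ug(u)\,du.$$

Theorem 1 gives $g(c)=\Pi_cg(L)$ almost everywhere. Applying $\Pi_c$ to the formula for $y_L$ yields

$$\Pi_cy_L=e^Lg(c)-\int_0^ce^ug(u)\,du-(e^L-e^c)g(c)=y_c.$$

Let $m$ be the measure with $m[0,c]=\|\Pi_cy_L\|^2$ for almost every $c$ and for $c=L$. Then $\langle y_a,y_c\rangle=m[0,a\wedge c]$, so (12) holds with $\kappa=1$. By Lemma 2, $m$ is a point mass at some $u_0$, which is the assertion. ∎

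Thus no comparison rule gives independent increments in all trials if its information accumulates over more than one follow-up time.

## 5 Discussion

For a statistic computed from the current records, having independent increments in all trials is the same as being efficient in a nested model. This explains the need, noted by Tsiatis and Davidian [11], to retain the data from earlier analyses. An asymptotically linear repair that does not refer to the history of the trial must be an efficient score statistic. Theorem 3 identifies such a score for any initial statistic and target alternative.

The results are first-order statements at a fixed null distribution, and the models are specified through their scores at that distribution. They assume asymptotic linearity and analyses at which a positive fraction of subjects has completed follow-up. They do not cover rules that change with the date of the analysis, such as a restricted mean with a growing horizon. For any fixed combination in Theorem 3, the coefficients may be replaced by consistent estimators. How many re-censorings are useful at a given sample size remains open.

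## Appendix: Proof of Lemma 1

The density of $G$ is bounded below, so $\varphi_G$ is square integrable on $[0,L)$ with respect to Lebesgue measure. By Lebesgue's differentiation theorem for Hilbert space valued functions,

$$\epsilon^{-1}\int_{c-\epsilon}^c\varphi_G(a)\,da\longrightarrow\varphi_G(c)\quad\text{as }\epsilon\downarrow0$$

for almost every $c$. The left side lies in $\mathcal H_c^\varphi$, and $\varphi_G(L)\in\mathcal H_L^\varphi$ by definition. This proves (i).

For (ii), consider each interval $J\subset[0,L)$ with rational endpoints. By separability, choose a countable dense subset of $\{\int_J\varphi_G(a)\,da:G\in\mathcal G\}$. By Fubini's theorem, each chosen element is orthogonal to $v(c)$ for almost every $c>\sup J$. There are countably many chosen elements, so one null set serves for all of them. The integrals are continuous in their endpoints, so the chosen elements with $\sup J<c$ span a dense subspace of $\mathcal H_c^\varphi$ for each $c<L$. This proves (ii). ∎
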